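# Averaging Local Hessian Inverses Forfeits the Worst-case Rate of the Continuous-time Newton-Raphson Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time algorithms that minimize a sum of $N\ge2$ strongly convex costs on $\mathbb R^d$ whose Hessians have eigenvalues in a common interval of ratio $\kappa$. The Newton-Raphson algorithm has exponential rate $1$ for every $\kappa$. We show that the algorithm of Moradian and Kia, which averages the local Hessian inverses, has worst-case rate $(1+o(1))N/\kappa$ as $\kappa\to\infty$ when $d\ge5$. We then consider every smooth, memoryless, affine- and scale-invariant descent flow driven by the local Hessians and the total gradient. For $d\ge2$, such a flow either follows the Newton direction of a fixed nonnegative combination of the local Hessians or has worst-case rate $O(1/\kappa)$. With fewer than $d-1$ rounds of local matrix-vector operations, it can avoid this bound only by following the Newton direction of one fixed agent's Hessian.

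## 1 Introduction

Let $N\ge2$ agents hold strongly convex costs $f^1,\dots,f^N$ on $\mathbb R^d$, and let their task be to find
$$x^\star=\arg\min_x f(x),\qquad f=\sum\nolimits_{i=1}^N f^i .$$
Write $g=\nabla f$ and $H^i=\nabla^2f^i$. The continuous-time Newton-Raphson algorithm
$$\text{NR:}\qquad \dot x=-\Big(\sum\nolimits_i H^i(x)\Big)^{-1}g(x)$$
satisfies $\dot g=-g$, so its rate is $1$ however badly the costs are conditioned. Its consensus-based versions exchange $d\times d$ matrices [2]. To exchange only vectors, Moradian and Kia [1] proposed the Hessian inverse sum optimization algorithm
$$\text{HISO:}\qquad \dot x=-\Big(\frac1N\sum\nolimits_i H^i(x)^{-1}\Big)g(x),$$
and stated that it converges at least as fast as NR [1, Theorem 3.1]. The same direction drives the discrete-time methods GIANT and Network-GIANT [3–5], whose Newton-like guarantees require the harmonic and arithmetic means of the Hessians to be close.

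Existing lower bounds do not test this statement. Arjevani and Shamir [6] bound the rounds of discrete-time methods using quadratic costs. Muehlebach and Jordan [7] bound the rate of gradient-based flows by linearizing at the minimizer. On quadratics, and after linearization, HISO has rate at least $N$. Bolte and Pauwels [8] construct a nonconvergent Newton flow, but for a cost that is not strongly convex.

We determine how much of the NR rate such modifications can keep on costs with condition number at most $\kappa$.

- For $d\ge5$ and $\kappa\ge4900$, the worst-case rate of HISO lies between $N/\kappa$ and $N/(\sqrt\kappa-8)^2$ (Theorem 3.1). The rate comparison in [1] therefore fails by an unbounded factor.
- For $d\ge2$, a smooth, memoryless, affine- and scale-invariant descent flow driven by $(H^1,\dots,H^N,g)$ has worst-case rate $O(1/\kappa)$ unless it moves along $-(\sum_iw_iH^i)^{-1}g$ for fixed weights $w_i\ge0$ (Theorem 4.1). The constant depends on the flow.
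- Giving positive weight to two agents takes $d-1$ rounds of local matrix-vector operations (Corollary 4.1). That many rounds suffice for NR itself.

The main difficulty is that Hessians cannot be assigned freely along a trajectory, because $\frac{d}{dt}\nabla f^i=H^i\dot x$. This constraint protects NR, and our constructions must respect it for every agent at once.

## 2 Preliminaries

We write $\mathbb S$ for the positive definite $d\times d$ matrices and $e_1,\dots,e_d$ for the standard basis. For $\mathbf H=(H^1,\dots,H^N)\in\mathbb S^N$, the product $A^\top\mathbf HA$ is taken componentwise. A *spiral* is a curve $\gamma(s)=e^{-\sigma s}e^{s\Omega}x_0$ with $\sigma>0$, $\Omega^\top=-\Omega$ and $x_0\ne0$. Its norm strictly decreases, so it is injective and $\gamma'\neq0$.

We use two published facts.

**(F1)** [9, Theorem 2.4]; see [10] for finite sets. Let $E\subset\mathbb R^d$ and $M>0$. Suppose $\phi:E\to\mathbb R$ and $q:E\to\mathbb R^d$ satisfy
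$$\phi(y)-\phi(x)-q(x)^\top(y-x)\ge\tfrac1{2M}\|q(y)-q(x)\|^2\qquad(x,y\in E).$$
Then some convex function on $\mathbb R^d$ with $M$-Lipschitz gradient has value $\phi$ and gradient $q$ on $E$.

**(F2)** [11, Chapter VI, Theorem 2]. Let $r$ be the distance to a closed set $\Gamma$. There is a smooth function $\Delta$ on the complement of $\Gamma$ with $C^{-1}r\le\Delta\le Cr$, $\|\nabla\Delta\|\le C$ and $\|\nabla^2\Delta\|\le C/r$, where $C$ depends only on $d$.

**Assumption 2.1.** The costs are $C^\infty$ and satisfy $\underline mI\le H^i(x)\le\bar mI$ for all $i$ and $x$, where $\underline m>0$ and $\bar m/\underline m\le\kappa$. We call such a problem *$\kappa$-conditioned*.

## 3 Problem Definition

A *rule* is a smooth map $U:\mathbb S^N\times(\mathbb R^d\setminus\{0\})\to\mathbb R^d$ such that

- **(R1)** $U(A^\top\mathbf HA,A^\top g)=A^{-1}U(\mathbf H,g)$ for every invertible $A$;
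- **(R2)** $U(\mathbf H,cg)=c\,U(\mathbf H,g)$ for every $c>0$;
- **(R3)** $g^\top U(\mathbf H,g)<0$.

Its flow is $\dot x=U(\mathbf H(x),g(x))$, with $U(\mathbf H,0)=0$. The conditions say that the flow descends and is unaffected by linear changes of variable or by a common rescaling of the costs. NR and HISO are rules.

The *worst-case rate* $\rho_U(\kappa)$ is the supremum of all $\rho$ for which some constant $C$ gives
$$\|x(t)-x^\star\|\le Ce^{-\rho t}\|x(0)-x^\star\|\qquad(t\ge0)$$
for every $\kappa$-conditioned problem and every initial point. The constant may depend on $\kappa$, $N$ and $d$.

Since $N\underline m\|x-x^\star\|\le\|g(x)\|\le N\bar m\|x-x^\star\|$, we may replace distances by gradient norms. Hence $\rho_{\rm NR}(\kappa)=1$. Also, $\rho_U(\kappa)\le\sigma$ whenever, for every $T$, some $\kappa$-conditioned problem has a trajectory with
$$\|g(x(t))\|\ge\tfrac12e^{-\sigma t}\|g(x(0))\|>0\qquad(0\le t\le T).\tag{1}$$

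Our first tool changes the Hessian along a curve and leaves the gradient there intact. Its proof uses the logarithmic cutoff behind Gromov's local flexibility lemma [12, 13].

**Lemma 3.1** (Prescribing the Hessian along a spiral). *Let $\gamma$ be a spiral. Let $F$ have Lipschitz gradient, with $aI\le\nabla^2F\le bI$ almost everywhere. Let $H(s)$, $s\in[0,S]$, be smooth and symmetric, with*
$$aI\le H(s)\le bI,\qquad \tfrac{d}{ds}\nabla F(\gamma(s))=H(s)\gamma'(s).$$
*For every $\eta>0$ there is a $C^\infty$ function $\hat F$ with $(a-\eta)I\le\nabla^2\hat F\le(b+\eta)I$ everywhere and*
$$\nabla\hat F(\gamma(s))=\nabla F(\gamma(s)),\qquad\nabla^2\hat F(\gamma(s))=H(s)\qquad(0\le s\le S).$$

*Proof.* Put $\Gamma=\gamma([0,S])$, $\phi=F\circ\gamma$ and $q=\nabla F\circ\gamma$. Extend $H$ smoothly past the endpoints, and extend $q,\phi$ by the equations $q'=H\gamma'$ and $\phi'=q^\top\gamma'$. For $x$ near $\Gamma$, define $s=s(x)$ by $\|\gamma(s)\|=\|x\|$, and set
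$$y=x-\gamma(s),\qquad G(x)=\phi(s)+q(s)^\top y+\tfrac12y^\top H(s)y .$$
Then $\nabla G=q+Hy+\frac12(y^\top H'y)\nabla s$. On $\Gamma$ we therefore have $G=F$, $\nabla G=\nabla F$ and
$$\nabla^2G=(q'-H\gamma')\nabla s^\top+H=H .$$
With $r$ the distance to $\Gamma$, it follows that $|G-F|\le Cr^2$ and $\|\nabla(G-F)\|\le Cr$ near $\Gamma$.

Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $\tau,\delta>0$, let $\chi=\chi_0(\tau\ln(\Delta/\delta))$, with $\Delta$ from (F2) and $\chi=1$ on $\Gamma$. This function equals $1$ near $\Gamma$ and vanishes where $r\ge C\delta$. It satisfies $\|\nabla\chi\|\le C\tau/r$ and $\|\nabla^2\chi\|\le C\tau/r^2$, with $C$ independent of $\tau$ and $\delta$. Thus $\tilde F=F+\chi(G-F)$ has Lipschitz gradient, and almost everywhere
$$\nabla^2\tilde F=\chi\nabla^2G+(1-\chi)\nabla^2F+O(\tau).$$
For small $\tau$ and $\delta$, the eigenvalues of this matrix lie in $[a-\eta/2,\,b+\eta/2]$.

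Finally, let $\zeta$ be a smooth cutoff equal to $1$ near $\Gamma$, with compact support in an open set where $\tilde F=G$. Let $\tilde F_\epsilon$ be a mollification of $\tilde F$, which obeys the same Hessian bounds. Set $\hat F=\tilde F_\epsilon+\zeta(\tilde F-\tilde F_\epsilon)$. The second term is smooth and tends to zero in $C^2$ as $\epsilon\to0$, and $\hat F=G$ near $\Gamma$. A small $\epsilon$ gives the claim. ∎

With Lemma 3.1, finding a slow trajectory of HISO becomes a problem in linear algebra.

**Theorem 3.1** (Worst-case rate of HISO). *For all $d$ and $\kappa$, $\rho_{\rm HISO}(\kappa)\ge N/\kappa$. If $N\ge2$, $d\ge5$ and $\kappa\ge4900$, then*
$$\rho_{\rm HISO}(\kappa)\le\frac{N}{(\sqrt\kappa-8)^2}.$$

*Proof.* Along HISO,
$$\dot f\le-\|g\|^2/\bar m\le-(2N/\kappa)\,(f-f(x^\star)),$$
which gives the lower bound.

For the upper bound, divide the agents into two groups with fractions $\theta_1=\lfloor N/2\rfloor/N$ and $\theta_2=1-\theta_1$. Both are at least $1/3$. Put
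$$\epsilon=\frac1{\sqrt\kappa-8}\le\frac1{62},\qquad\mu=\epsilon^2,\qquad\xi=\sqrt{\epsilon\mu(1-\mu)},$$
$$k_1=\frac{1-2\epsilon\theta_2}{\theta_1},\qquad k_2=\frac{1-2\epsilon\theta_1}{\theta_2},$$
so that $k_1,k_2\in[1,3]$. For $h_1,h_2$ and $r$ to be chosen, define
$$D_1=\operatorname{diag}(1,1,1,h_1,h_1,1,\dots,1),\qquad D_2=\operatorname{diag}(1,h_2,h_2,1,\dots,1),$$
$$D=\theta_1D_1+\theta_2D_2,\qquad x_0=e_1+r(e_3+e_5),$$
$$u_1=\mu x_0+\xi(k_1e_2+2\epsilon e_4),\qquad u_2=\mu x_0+\xi(2\epsilon e_2+k_2e_4).$$
Then $u:=\theta_1u_1+\theta_2u_2=\mu x_0+\xi(e_2+e_4)$. For $j=1,2$, use the symmetric rank-one secant formula
$$n_j=Dx_0-D_ju_j,\qquad H_j=D_j+\frac{n_jn_j^\top}{n_j^\top u_j},$$
which gives $H_ju_j=Dx_0$. We also want $H_ju=D_ju$. This holds if $n_j^\top u=0$, that is, if
$$\mu\,x_0^\top Dx_0-\mu^2x_0^\top D_jx_0=\xi^2(k_j+2\epsilon h_j),\qquad j=1,2.\tag{2}$$

System (2) is linear in $(h_1,h_2)$. At $r=0$ it is nonsingular, with solution
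$$h_j=\frac{1-k_j\epsilon}{2\mu}\in\Big(1,\frac1{2\mu}\Big).$$
Still at $r=0$, the nonzero entries of $n_j$ are $1-\mu$, $-\xi k_j$ and $-2\epsilon\xi h_j$. The corresponding entries of $D_j$ are $1$, $1$ and $h_j$. Hence
$$n_j^\top u_j=\mu(1-\mu)-\xi^2(k_j^2+4\epsilon^2h_j)>\mu(1-\mu)(1-11\epsilon)>0 .$$
Let $\Lambda=\frac{1+3\epsilon}{\mu(1-11\epsilon)}$. Since $\Lambda>1/\mu$, we have $\Lambda-1\ge(1-\mu)\Lambda$ and $\Lambda-h_j\ge\Lambda/2$. Using also $4\epsilon^2h_j^2\le1/\mu$ and $9\mu\le1-\mu$, we get
$$n_j^\top(\Lambda I-D_j)^{-1}n_j\le\frac{1-\mu+9\epsilon\mu+2\epsilon(1-\mu)}{\Lambda}\le\frac{(1-\mu)(1+3\epsilon)}{\Lambda}<n_j^\top u_j .$$
By a Schur complement, $H_j<\Lambda I$. The solution of (2) is continuous in $r$, so we can fix a small $r>0$ for which (2) holds and $I\le D_j\le H_j<\Lambda I$.

Moreover $\Lambda<\kappa$. With $z=1/\epsilon\ge62$, this inequality reads $z^2(z+3)<(z+8)^2(z-11)$, which reduces to $2z^2-112z-704>0$.

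Let $J=e_2e_3^\top-e_3e_2^\top+e_4e_5^\top-e_5e_4^\top$. It commutes with $D_1$ and $D_2$, and $Jx_0=r(e_2+e_4)$. Define
$$R(t)=e^{-N\xi tJ/r},\qquad\gamma(t)=e^{-N\mu t}R(t)x_0,\qquad H_j(t)=R(t)H_jR(t)^\top .$$
Then $\gamma'=-Ne^{-N\mu t}Ru$, and so $H_j(t)\gamma'=D_j\gamma'$. Apply Lemma 3.1 on $[0,T]$ to $F=\frac12x^\top D_jx$ and $H_j(t)$, with $\eta\in(0,1)$ so small that $(\Lambda+\eta)/(1-\eta)\le\kappa$. Give the resulting cost to every agent of group $j$.

This problem is $\kappa$-conditioned, and $g(\gamma)=ND\gamma$. The HISO velocity at $\gamma(t)$ is
$$-N\sum\nolimits_j\theta_jH_j(t)^{-1}D\gamma=-Ne^{-N\mu t}R\sum\nolimits_j\theta_ju_j=\gamma'(t).$$
Thus $\gamma$ is a trajectory, and $\|g(\gamma(t))\|=e^{-N\mu t}\|g(x_0)\|$ on $[0,T]$. Criterion (1) holds with $\sigma=N\mu$. ∎

The gradient flow $\dot x=-g/\bar m$ has worst-case rate $N/\kappa$. Asymptotically, then, HISO gains nothing over it in the worst case.

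The argument in [1] shows correctly that $\dot f$ is at least as negative under HISO as under NR at any given point. The two trajectories, however, visit different points. On our spiral the curvature is large in the direction of the gradient, so both algorithms decrease $f$ slowly there. NR leaves the spiral, while HISO stays on it.

**Remark 3.1** (One problem that is slow forever). For a fixed $C^2$ problem, linearization shows that HISO eventually converges at rate at least $N$. Under the hypothesis of [1], which is twice differentiability with bounded Hessians, even this fails.

To see this, keep the data of Theorem 3.1 for group $j$, and define $G$ along the whole spiral. Let $F_0=\frac12x^\top D_jx$ and
$$F_l=F_{l-1}+\chi_l(G-F_{l-1}),\qquad l\ge1 .$$
Here $\chi_l$ is the cutoff of Lemma 3.1 for the arc $\gamma([l-1,l])$. Choose it to widen the Hessian bounds by at most $2^{-l}\eta$, and to be supported within distance $\|\gamma(l)\|/(l+1)$ of that arc. Each $F_l$ keeps the value and gradient of $F_0$ on the spiral, and equals $G$ near the first $l$ arcs.

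The supports are locally finite away from $0$. Hence the limit $F_\infty$ is smooth there, and its Hessian has eigenvalues in $[1-\eta,\Lambda+\eta]$. On the support of $\chi_l$, the distance to the spiral is at most $\|x\|/l$, so $\|\nabla(F_\infty-F_0)(x)\|\le C\|x\|/l$. Outside the supports, $F_\infty=F_0$. Therefore $F_\infty$ is twice differentiable at $0$, with Hessian $D_j$. For these costs, HISO satisfies $\|x(t)-x^\star\|=e^{-N\mu t}\|x_0\|$ for all $t\ge0$.

## 4 Rules That Keep a Newton-like Rate

We now ask whether a different way of combining the Hessians does better. Call $U$ a *weighted Newton rule* if
$$U(\mathbf H,g)=-c(\mathbf H,g)\,H_w^{-1}g,\qquad H_w=\sum\nolimits_iw_iH^i,$$
for a positive scalar function $c$ and a **fixed** vector $w\in[0,1]^N$ with $\max_iw_i=1$.

We show that every other rule can be driven along a slow spiral. The Hessians will oscillate rapidly, in the manner of convex integration [13], so that each local gradient stays close to that of an isotropic quadratic. The first lemma supplies one period of the oscillation.

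**Lemma 4.1** (A loop of Hessians). *Let $d\ge2$, and let $U$ be a rule that is not a weighted Newton rule. There are positive constants $h_1,\dots,h_N,m_0,C_0$ with the following property. For every $K\ge1$ there is a smooth $1$-periodic map $\mathbf P:\mathbb R\to\mathbb S^N$ such that, for all $i$ and $\theta$,*

*(a) $U(\mathbf P(\theta),-e_1+Ke_2)=\beta(\theta)e_1$, with $0<\beta(\theta)\le C_0$;*

*(b) $\int_0^1P^i(\theta)e_1\,d\theta=h_ie_1$;*

*(c) $m_0I\le P^i(\theta)\le C_0K^2I$ and $\|P^i(\theta)e_1\|\le C_0K$.*

*Proof.* Let $Z$ be the set of $\mathbf H\in\mathbb S^N$ for which $U(\mathbf H,-e_1)$ is a positive multiple of $e_1$. For any $\mathbf H$, the vector $u=U(\mathbf H,-e_1)$ has $e_1^\top u>0$ by (R3). Let $A$ be the identity matrix with its first column replaced by $u/(e_1^\top u)$. Then $A^\top e_1=e_1$, and (R1) shows that $\pi(\mathbf H)=A^\top\mathbf HA$ lies in $Z$. The map $\pi$ is smooth and fixes every point of $Z$.

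For $\mathbf H\in Z$, write $H^ie_1=(a_i,p_i)$ with $a_i>0$ and $p_i\in\mathbb R^{d-1}$. Given an invertible $(d-1)\times(d-1)$ matrix $M$, congruence by $\operatorname{diag}(1,M^\top)$ preserves $Z$ and each $a_i$, and sends $p_i$ to $Mp_i$. We call this *acting by $M$*. The tuple $\mathbf I=(I,\dots,I)$ is fixed by the action of $-I$, so (R1) gives $\mathbf I\in Z$.

We claim that $p_1,\dots,p_N$ are linearly independent functions on $Z$. Suppose instead that $\sum_iw_ip_i\equiv0$ for some $w\ne0$. Then
$$H_wU(\mathbf H,g)\in\mathbb R\,g\tag{3}$$
whenever $\mathbf H\in Z$ and $g=-e_1$. Relation (3) is invariant under the transformations in (R1). Every pair $(\mathbf H,g)$ can be brought to this form, by first sending $g$ to $-e_1$ and then applying $\pi$. So (3) holds for all pairs.

If $w$ has entries of both signs, we can choose $\mathbf H$ with $H_w=\operatorname{diag}(1,-1,\dots,-1)$. For $g=e_1+e_2$, relation (3) then gives $g^\top U=0$, contrary to (R3). So after rescaling, $w\in[0,1]^N$ and $\max_iw_i=1$. Now (3) and (R3) make $U$ a weighted Newton rule. This contradiction proves the claim.

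The functions $p_i$ are then already independent on some finite subset of $Z$. Take a smooth path $[0,\frac12]\to\mathbb S^N$ that visits this subset and equals $\mathbf I$ near both ends, and apply $\pi$ to it. On $[\frac12,1]$, repeat the resulting path after acting by $-I$. This gives a smooth loop in $Z$ with $\int_0^1p_i=0$ and with nonsingular Gram matrix $\big[\int_0^1p_i^\top p_j\big]$.

Put $h_i=\int_0^1a_i>0$. Since the Gram matrix is nonsingular, some linear combination $y(\theta)$ of the $p_j(\theta)$ satisfies $\int_0^1y^\top p_i=h_i$ for all $i$. Act at each $\theta$ by $I+\delta\hat e\,y(\theta)^\top$, where $\hat e$ is the first basis vector of $\mathbb R^{d-1}$ and $\delta>0$ is small enough for invertibility. The new loop $\mathbf Q$ lies in $Z$, does not depend on $K$, and satisfies
$$\int_0^1Q^ie_1\,d\theta=h_i(e_1+\delta e_2).$$

Finally, set $\mathbf P=A_K^\top\mathbf QA_K$, where
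$$A_K=\left[\begin{pmatrix}1&-1\\0&1/\delta\end{pmatrix}\begin{pmatrix}1&0\\0&K\end{pmatrix}\right]\oplus I_{d-2}.$$
We have $A_Ke_1=e_1$, $A_K^\top(-e_1)=-e_1+Ke_2$ and $A_K^\top(e_1+\delta e_2)=e_1$. These identities give (a) and (b), with $\beta$ independent of $K$. The singular values of $A_K$ lie between a positive constant and a constant times $K$. Together with $P^ie_1=A_K^\top Q^ie_1$, this gives (c). ∎

The oscillating gradients must come from a globally defined convex cost. The tolerance in the next lemma does not depend on how fast they oscillate.

**Lemma 4.2** (Extension of nearly linear gradient data). *Let $\gamma$ be a spiral restricted to $[0,S]$, and let $0<a\le h\le b$. There is $\epsilon_0>0$ with the following property. Suppose $H(s)$ is continuous and symmetric, and*
$$H\ge aI,\qquad\|H\gamma'\|\le b\|\gamma'\|,\qquad q'=H\gamma',\qquad\|q-h\gamma\|\le\epsilon_0$$
*on $[0,S]$. Then some $F$ with Lipschitz gradient satisfies $\nabla F\circ\gamma=q$ and, almost everywhere,*
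$$\tfrac a2I\le\nabla^2F\le\Big(\tfrac a2+\tfrac{16b^2}a\Big)I .$$

*Proof.* Parametrize $\gamma$ by arc length. Put $\tilde q=q-\frac a2\gamma$ and $\tilde H=H-\frac a2I$, so that $\tilde H\ge\frac a2I$ and $\|\tilde H\gamma'\|\le b$. Let $\phi$ be a primitive of $\tilde q^\top\gamma'$. For two parameters $s,t$, write $\ell=\|\gamma(t)-\gamma(s)\|$ and
$$\mathcal E=\phi(t)-\phi(s)-\tilde q(s)^\top(\gamma(t)-\gamma(s))=\int_s^t\!\!\int_s^\tau\gamma'(\tau)^\top\tilde H(\omega)\gamma'(\omega)\,d\omega\,d\tau .$$
We show that
$$\mathcal E\ge\tfrac a8\ell^2,\qquad\|\tilde q(t)-\tilde q(s)\|\le2b\ell.\tag{4}$$

Choose $\delta>0$ so that $\gamma'$ varies by at most $a/(4b)$ on intervals of length $\delta$. If $|t-s|\le\delta$, the integrand above is at least $a/4$, and $\frac34|t-s|\le\ell\le|t-s|$. Both inequalities in (4) follow.

If $|t-s|\ge\delta$, then $\ell$ is bounded below by a positive constant. Comparing $\tilde q$ with $(h-\frac a2)\gamma$ gives
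$$\mathcal E\ge\tfrac a4\ell^2-2\epsilon_0|t-s|,\qquad\|\tilde q(t)-\tilde q(s)\|\le b\ell+2\epsilon_0 .$$
So (4) holds once $\epsilon_0$ is small in terms of the arc, $a$ and $b$.

By (4), the data $(\phi,\tilde q)$ satisfy (F1) with $M=16b^2/a$. Add $\frac a4\|x\|^2$ to the resulting extension. ∎

We can now state the classification. Part (i) is the standard analysis of mirror flows under relative strong convexity [14, 15], included for completeness. The new assertion is (ii).

**Theorem 4.1** (Classification of rules). *Let $d\ge2$ and let $U$ be a rule.*

*(i) If $U$ is a weighted Newton rule, then $\rho_U(\kappa)\ge\frac12\inf c$ for every $\kappa$.*

*(ii) Otherwise there is a constant $C_U$ such that $\rho_U(\kappa)\le C_U/\kappa$ for all sufficiently large $\kappa$.*

*Proof.* (i) Let $\psi=\sum_iw_if^i$ and
$$V(x)=\psi(x^\star)-\psi(x)-\nabla\psi(x)^\top(x^\star-x).$$
Because $f-\psi$ is convex, $V\le f(x^\star)-f(x)+g^\top(x-x^\star)\le g^\top(x-x^\star)$. Therefore
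$$\dot V=(x-x^\star)^\top H_w\dot x=-c\,g^\top(x-x^\star)\le-cV .$$
It follows that $\|x(t)-x^\star\|\le\sqrt\kappa\,e^{-(\inf c)t/2}\|x(0)-x^\star\|$.

(ii) Fix $K\ge1$ and $S>0$, and take $\mathbf P$ from Lemma 4.1. Put
$$h=\sum\nolimits_ih_i,\qquad x_0=\frac{-e_1+Ke_2}{h},\qquad\lambda=\frac{1+K^2}h .$$
The vector $\lambda e_1+x_0$ is orthogonal to $x_0$, so it equals $\Omega x_0$ for some skew-symmetric $\Omega$. Let $R(s)=e^{s\Omega}$ and $\gamma(s)=e^{-s}R(s)x_0$. Then $\gamma'=\lambda e^{-s}Re_1$.

For a frequency $\nu>0$, set $\mathbf P_\nu(s)=R(s)\mathbf P(\nu s)R(s)^\top$. By (R1), (R2) and (a),
$$U(\mathbf P_\nu(s),h\gamma(s))=\frac{\beta(\nu s)}\lambda\,\gamma'(s).\tag{5}$$

The actual total gradient $q$ will differ slightly from $h\gamma$. We compensate for this by a shear. Since $\gamma^\top\gamma'<0$, the quantities
$$\alpha(s,q)=\frac{h\gamma^\top\gamma'}{q^\top\gamma'},\qquad B(s,q)=I+\frac{\gamma'(\alpha q-h\gamma)^\top}{h\gamma^\top\gamma'}$$
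are smooth near the graph $q=h\gamma(s)$, $s\in[0,S]$. They do not depend on $\nu$, and they equal $1$ and $I$ on that graph. They satisfy $B\gamma'=\gamma'$ and $B^\top h\gamma=\alpha q$. Hence (5), (R1) and (R2) give
$$U(B^\top\mathbf P_\nu B,\,q)=\frac{\beta(\nu s)}{\alpha\lambda}\,\gamma'.\tag{6}$$

Define the local gradients along $\gamma$ by the initial value problem
$$(q^i)'=H^i\gamma',\qquad H^i=B(s,q)^\top P^i_\nu(s)B(s,q),\qquad q=\sum\nolimits_iq^i,\qquad q^i(0)=h_ix_0 .$$
The errors $z^i=q^i-h_i\gamma$ obey
$$(z^i)'=\lambda e^{-s}R(s)\big(P^i(\nu s)-h_iI\big)e_1+(B-I)^\top P^i_\nu\gamma' .$$
By (b) and integration by parts, the integral of the first term is $O(1/\nu)$, uniformly on $[0,S]$. While $q$ stays near $h\gamma$, the second term is at most $C\sum_j\|z^j\|$, with $C$ independent of $\nu$. Gronwall's inequality shows that, for large $\nu$, the solution exists on $[0,S]$ and $z^i=O(1/\nu)$ there. In particular, $\alpha\to1$ and $B\to I$ uniformly as $\nu\to\infty$.

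Using (c), we can therefore fix $\nu$ so large that, on $[0,S]$,
$$\tfrac{m_0}2I\le H^i\le2C_0K^2I,\qquad\|H^i\gamma'\|\le2C_0K\|\gamma'\|,\qquad\alpha\ge\tfrac12,\qquad\|q\|\ge\tfrac12h\|\gamma\|,$$
and so that Lemma 4.2 applies to each $q^i$ with $a=m_0/2$ and $b=2C_0K$. Its hypothesis $a\le h_i\le b$ follows from (b) and (c).

Lemma 4.2 gives functions $F^i$ with $\nabla F^i\circ\gamma=q^i$. The eigenvalues of both $\nabla^2F^i$ and $H^i$ lie in $[m_0/4,\,C_1K^2]$, where $C_1$ depends only on $m_0$ and $C_0$. Lemma 3.1, with $\eta=m_0/8$, then gives smooth costs with gradients $q^i$ and Hessians $H^i$ along $\gamma$. They form a $C_2K^2$-conditioned problem, where $C_2$ is independent of $K$ and $S$.

By (6), the trajectory from $x_0$ is $\gamma(s(t))$ until $s$ reaches $S$, with
$$0<\dot s=\frac{\beta(\nu s)}{\alpha\lambda}\le\sigma:=\frac{2C_0h}{K^2}.$$
Its gradient norm is at least $\frac12e^{-s(t)}\|g(x_0)\|$. Taking $S=\sigma T$ gives (1). For $\kappa\ge C_2$, choose $K=\sqrt{\kappa/C_2}$, which proves (ii) with $C_U=2C_0hC_2$. ∎

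The weights of a weighted Newton rule are determined by $U$. Indeed, take $H^j=I+(t-1)e_1e_1^\top$, all other Hessians equal to $I$, and $g=e_1+e_2$. The ratio of the first two components of $U$ is then $W/(W+(t-1)w_j)$, where $W=\sum_iw_i$.

Consequently, **a rule that treats all agents symmetrically either follows the NR direction or has worst-case rate $O(1/\kappa)$.** For HISO the same ratio is $(N-1+1/t)/N$, which does not tend to zero as $t\to\infty$ for any $j$. So HISO is not a weighted Newton rule, and its worst-case rate has order $1/\kappa$ for every fixed $N\ge2$ and $d\ge2$.

We turn to communication. Suppose that in each round every agent may apply any polynomial in its Hessian, including the inverse, to any known vectors, and broadcast the results. The known vectors then span
$$\mathcal K_0=\mathbb R\,g,\qquad\mathcal K_{k+1}=\operatorname{span}\{p(H^i)y:\ y\in\mathcal K_k,\ 1\le i\le N,\ p\text{ a polynomial}\}.$$
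Call $U$ a *$k$-round rule* if $U(\mathbf H,g)\in\mathcal K_k$ for all $(\mathbf H,g)$. The coefficients may depend on all the data. HISO is a one-round rule, and NR is a $(d-1)$-round rule by the Cayley-Hamilton theorem. The next proof combines Theorem 4.1 with the interleaved chain of [6].

**Corollary 4.1** (Few rounds force a single leader). *Let $U$ be a $k$-round rule with $0\le k\le d-2$. Then either $\rho_U(\kappa)=O(1/\kappa)$, or there is one fixed agent $i$ with $U=-c(\mathbf H,g)\,(H^i)^{-1}g$ for all $(\mathbf H,g)$.*

*Proof.* By Theorem 4.1, it suffices to exclude a weighted Newton rule with two positive weights, say $w_1,w_2>0$. Let $E_j=(e_j-e_{j+1})(e_j-e_{j+1})^\top$ for $1\le j<d$, and take
$$g=e_1,\qquad H^1=I+\sum_{j\text{ odd}}E_j,\qquad H^i=I+\sum_{j\text{ even}}E_j\quad(i\ge2).$$
Each Hessian is block diagonal with blocks of size at most two, so every polynomial in it is tridiagonal. By induction, $\mathcal K_k\subset\operatorname{span}\{e_1,\dots,e_{k+1}\}$. On the other hand, $H_w$ is tridiagonal with nonzero off-diagonal entries. The cofactor formula gives $e_d^\top H_w^{-1}e_1\ne0$, so $k\ge d-1$. ∎

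The exceptional case does occur. Each flow $\dot x=-H^i(x)^{-1}g(x)$ uses one round and has rate at least $1/2$ by Theorem 4.1(i). Preconditioning by one agent is familiar in discrete time [16]. HISO is the average of these $N$ flows, and the averaging is what loses the rate.

**Remark 4.1** (Scope). The upper bounds on the rate persist if the Hessians must have any prescribed positive Lipschitz constant. The costs from Lemma 3.1 have bounded third derivatives. Replacing $f^i$ by $L^2f^i(\cdot/L)$ divides those derivatives by $L$ and only dilates the trajectory.

A constant gain multiplies $\rho_U$ by that constant, so it does not affect the classification. The constant $C_U$ depends on the rule, and hence on $N$ and $d$. Theorem 4.1 does not cover rules retuned for each $\kappa$, or algorithms with internal states. In particular, it does not affect the convergence theorem for the distributed algorithm in [1, Section 4], which has such states.

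## 5 Numerical Example

The following instance can be checked by hand. Take $N=2$, $d=4$, $x_0=(0,1,0,1)^\top$ and
$$D_1=\operatorname{diag}(1,1,9,9),\qquad n_1=(-15,158,-45,142)^\top,$$
$$D_2=\operatorname{diag}(9,9,1,1),\qquad n_2=(-45,142,-15,158)^\top.$$
Let $H_j=D_j+n_jn_j^\top/150$. Since $\|n_j\|^2=47378$, we have $I\le H_j<325I$. For $g=(D_1+D_2)x_0=10x_0$,
$$H_1^{-1}g=\tfrac1{16}(15,2,5,2)^\top,\qquad H_2^{-1}g=\tfrac1{16}(5,2,15,2)^\top .$$
The HISO velocity is $-\frac18(5,1,5,1)^\top$, which is orthogonal to $n_1$ and $n_2$. Rotate these data in the two coordinate planes and apply Lemma 3.1, as in the proof of Theorem 3.1. For any horizon, this gives a $325$-conditioned problem on which HISO follows
$$x(t)=e^{-t/8}\big(-\sin\tfrac{5t}8,\ \cos\tfrac{5t}8,\ -\sin\tfrac{5t}8,\ \cos\tfrac{5t}8\big)^\top .$$

The table gives the time needed to reduce $\|g\|$ by a factor of $10^6$ on that problem, starting from $x_0$. The single-agent bound comes from the proof of Theorem 4.1(i).

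| Algorithm | Time |
|---|---|
| NR | $\ln10^6\approx13.8$ |
| Either agent's Hessian alone | at most $2\ln(325^{3/2}\cdot10^6)<45$ |
| HISO | $8\ln10^6\approx110.5$ |

## 6 Conclusion

For $d\ge5$, the worst-case rate of HISO is asymptotic to $N/\kappa$, whereas that of NR is $1$. No other rule, in the sense of Section 3, avoids a loss of order $\kappa$ unless it follows the Newton direction of a fixed combination of the local Hessians. Any such combination involving two agents costs $d-1$ rounds. The sharp constant for HISO when $2\le d\le4$ remains open, as does a corresponding classification for algorithms with internal states.
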